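\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\ox}{\otimes}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\cB}{\mathcal B}\newcommand{\cG}{\mathcal G}\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}
\newcommand{\tM}{\widetilde{\mathcal M}}

\begin{document}

\title{The Generalized Capacity for an Unknown Source}
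\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized capacity of a quantum channel measures how fast part $A$ of a mixed state $\rho^{AR}$ can be transmitted. The optimal code is built on the Koashi-Imoto decomposition of the state. We ask what happens when the state is only known to lie in a family. We consider compact smooth families of constant rank that are parametrized by their full-rank marginals on $A$, so that the sender can learn the source with vanishing disturbance. Even then, not knowing the source can lower the rate. For every channel of positive quantum capacity we determine the optimal rate under vanishing block error. It is the worst-case rate of the family, with the Koashi-Imoto algebra replaced by an enlargement that depends on the tangent space of the family. For these channels the strong converse fails whenever rate is lost. Our converse bound holds for all channels. In particular, classical data with pairwise distinct letter probabilities, written in an unknown basis, are transmitted at the quantum capacity instead of the classical capacity. Also, the Koashi-Imoto compression rate is not universally achievable.
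\end{abstract}

\maketitle

\section{Introduction and Background}

A compression code usually need not be told which source it is compressing. For classical memoryless sources this follows from the method of types \cite{CK}. Jozsa and the Horodeckis proved it for Schumacher compression \cite{JHHH}, and later codes estimate the source so gently that it can still be compressed afterwards \cite{HM,BHL}. See \cite{Rizzo,Takagi} for recent universal protocols for other tasks.

Mixed sources are compressed differently. Koashi and Imoto split such a source into a classical part $C$, a quantum part $Q$ and a redundant part $N$, and showed that exactly $CQ$ has to be kept \cite{KI2001,KI2002}. Baghali Khanian and Winter extended this to an arbitrary state $\rho^{AR}$ with an inaccessible reference $R$ \cite{KW}. Baghali Khanian then replaced the noiseless link by a noisy channel \cite{Khanian}. The resulting generalized capacity equals the classical capacity $C_C$ for classical sources and the quantum capacity $C_Q$ for pure ones. The code that attains it must know where $C$, $Q$ and $N$ sit inside $A$. Can it do without this knowledge?

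Suppose that Alice holds bits written in a basis that depends on an unknown angle. From $m$ copies she can learn the angle to within about $m^{-1/2}$. Measuring in the estimated basis spoils each copy with probability about $1/m$, so the block error is of order one. This is a borderline failure, and one may hope to repair it by sending a few extra qubits. We show that this is possible for some directions in which a source can vary and impossible for the others. The result is an exact formula, Theorem~\ref{thm:main}, in terms of a \emph{first-order Koashi-Imoto algebra}. It applies to the regular families of Definition~\ref{def:regular} and to channels with $C_Q>0$.

The closest earlier result that we know is that of Yang, Bai, Chiribella and Hayashi \cite{YBCH}. They compress $m$ copies of an unknown state, without a reference, into $O(\log m)$ bits and qubits, and show that bits alone do not suffice for non-commuting families. With a reference, the price of ignorance turns out to be linear in $m$. Watanabe, Hayashi, Matsuura and Cheng found that universality lowers the error exponent in classical-quantum channel coding \cite{WHMC}. Here it lowers the rate itself. Kuroiwa proved an exponential strong converse for compressing a known mixed source \cite{Kuroiwa}. We show that even the ordinary strong converse can fail for an unknown one.

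The channel enters only through the following theorem.

\begin{theorem}[Devetak and Shor \cite{DS}]\label{thm:DS}
For a channel $\cN:A'\to B$, the region $\mathrm{DS}(\cN)$ of simultaneously achievable quantum and classical rates is the closure of the set of non-negative pairs with
\[
R_Q\le \tfrac1l I(R'\rangle B^lC),\qquad R_C\le \tfrac1l I(C:B^l).
\]
Here $l\geq1$, and the quantities are evaluated after applying $\cN^{\ox l}$ to a state $\sum_c p_c\proj{\varphi_c}^{A'^lR'}\ox\proj c^C$.
\end{theorem}

The region is convex, and quantum rate can be converted into the same classical rate. The codes can be chosen to reproduce every message and every quantum input, together with any reference, with fidelity tending to one uniformly \cite{DS,BKN}. The number of channel uses needed for $r_Q$ qubits and $r_C$ bits is thus governed by
\begin{equation}\label{eq:gauge}
\kappa(r_Q,r_C):=\inf\{t>0:(r_Q/t,r_C/t)\in\mathrm{DS}(\cN)\}\in[0,\infty].
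\end{equation}
This function is convex, positively homogeneous, non-decreasing and lower semicontinuous. For $r>0$ we have $\kappa(r,0)=r/C_Q$ and $\kappa(0,r)=r/C_C$. If $C_Q>0$, then $\kappa$ is Lipschitz continuous.

Sec.~\ref{sec:task} defines the task and Sec.~\ref{sec:results} states the results. The converse is proved in Sec.~\ref{sec:converse} and achievability in Sec.~\ref{sec:direct}. Sec.~\ref{sec:discussion} discusses the assumptions. The appendices contain the remaining proofs.

\bigskip
\textbf{Notation.} All systems are finite dimensional, and logarithms are binary. We write $\cB(A)$ for the operators on $A$, $\cL'$ for the commutant of $\cL\subseteq\cB(A)$, and $\Phi^*$ for the adjoint of a channel $\Phi$. Operators and maps are extended by the identity to other systems. The operator, Hilbert-Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The fidelity is $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$, and $\beta$ is the Bures distance (Appendix~\ref{app:facts}). The marginals of sources $\rho,\rho'$ on $A$ are always called $\alpha,\alpha'$. An operator $X$ acting on the $i$-th copy is $X_i$, and
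\[
X^{(m)}:=m^{-1/2}\textstyle\sum_{i=1}^mX_i .
\]
We call $X$ \emph{centered} if its expectation in the source vanishes.

\section{The transmission task}\label{sec:task}

Alice receives $A^m$ from $\rho^{\ox m}$. She and Bob know only that $\rho^{AR}$ belongs to a set $\cS$. Since the entropy of the source is unknown, we count channel uses per copy.

\begin{definition}
Let $n(m,\epsilon)$ be the least $n\geq1$ for which there are channels $\mathcal E:A^m\to A'^n$ and $\mathcal D:B^n\to A^m$ with
\[
F\big(\rho^{\ox m},(\mathcal D\circ\cN^{\ox n}\circ\mathcal E)(\rho^{\ox m})\big)\ge1-\epsilon\qquad\text{for all }\rho\in\cS,
\]
or $\infty$ if there is none. Define
\[
\Cost_\epsilon(\cS,\cN):=\limsup_{m\to\infty}\frac{n(m,\epsilon)}m,\qquad \Cost(\cS,\cN):=\sup_{\epsilon>0}\Cost_\epsilon(\cS,\cN).
\]
The universal generalized capacity is $1/\Cost(\cS,\cN)$ copies per channel use.
\end{definition}

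We study families in which Alice can identify the source from her own systems.

\begin{definition}\label{def:regular}
A family $\cS$ is \emph{regular} if it is a compact smooth submanifold, possibly with boundary, of the states of one fixed rank on $AR$, every marginal $\alpha$ is positive definite, and $\rho\mapsto\alpha$ is injective with injective differential.
\end{definition}

For a regular family, the non-zero eigenvalues of $\rho$ and $\alpha$ are bounded below by some $\lambda_0>0$. The tangent space $T_\rho\cS$ consists of traceless Hermitian operators whose compression to $\ker\rho$ vanishes. By compactness and Taylor's theorem, for all $\rho,\rho'\in\cS$ there is $\Delta\in T_\rho\cS$ with
\begin{equation}\label{eq:taylor}
\|\Delta\|\le Kv,\qquad\|\rho'-\rho-\Delta\|\le Kv^2,\qquad v:=\|\alpha'-\alpha\|_1 .
\end{equation}
Here and below $K$ depends only on $\cS$ and may change from line to line.

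We use the Koashi-Imoto (KI) decomposition in its algebraic form. Given a state $\alpha>0$, call a unital $*$-algebra $\cL\subseteq\cB(A)$ \emph{admissible} if $\alpha\cL\alpha^{-1}=\cL$. Equivalently,
\begin{equation}\label{eq:blocks}
A=\bigoplus_cN_c\ox Q_c,\qquad\cL=\bigoplus_c1\ox\cB(Q_c),\qquad\alpha=\bigoplus_cp_c\,\mu_c\ox\nu_c,
\end{equation}
with a probability distribution $p$ and states $\mu_c,\nu_c$. With $\Pi_c$ the block projectors, define the channel
\[
\cP_\cL(\xi):=\bigoplus_c\mu_c\ox\Tr_{N_c}(\Pi_c\xi\Pi_c).
\]
Its adjoint is the $\alpha$-preserving conditional expectation onto $\cL$. We say that $\cL$ \emph{carries} an operator $\xi$ on $AR$ if $\cP_\cL(\xi)=\xi$, or equivalently if $\xi\alpha^{-1}\in\cL\ox\cB(R)$. In that case
\begin{equation}\label{eq:module}
\cP_\cL(X\xi)=\cP_\cL^*(X)\,\xi,\qquad\cP_\cL(\xi X)=\xi\,\cP_\cL^*(X)\qquad\text{for all }X\in\cB(AR).
\end{equation}
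Taking intersections, any set of operators is carried by a smallest admissible algebra.

\begin{theorem}[\cite{Lindblad,KI2002,HJPW}]\label{thm:KI}
Let $\Phi$ be a channel on $A$ that fixes $\alpha>0$. The fixed points of $\Phi^*$ form an admissible algebra, which commutes with the Kraus operators of $\Phi$. The channel fixes an operator on $AR$ if and only if this algebra carries it.
\end{theorem}

The \emph{KI algebra} $\cM_\rho$ is the smallest admissible algebra that carries $\rho$. In its blocks, $\rho=\bigoplus_cp_c\,\mu_c\ox\omega_c^{Q_cR}$, which is the KI decomposition. For any admissible $\cL$ put
\[
S_Q(\cL):=\sum_cp_cS(\nu_c),\qquad S_C(\cL):=H(p),\qquad\kappa(\cL;\alpha):=\kappa\big(S_Q(\cL),S_C(\cL)\big).
\]
The main theorem of \cite{Khanian} says that a known source costs $\kappa(\cM_\rho;\alpha)$ channel uses per copy. In the notation of that paper, this is $S(CQ)_\omega/C_G(\rho,\cN)$.

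\section{Main Results}\label{sec:results}

Some variations of a source change only $p_c$ and $\mu_c$. They are singled out by the map
\[
\cV_\rho(\xi):=\bigoplus_c\Tr_{Q_cR}(\Pi_c\xi\Pi_c)\ox\omega_c^{Q_cR},
\]
written in the blocks of $\cM_\rho$. It is a trace-preserving projection onto the space $\cM_\rho'\rho$, whose elements we call \emph{redundant}. It satisfies
\begin{equation}\label{eq:V}
\cV_\rho(g\xi g')=g\,\cV_\rho(\xi)\,g'\qquad\text{for }g,g'\in\cM_\rho'.
\end{equation}

\begin{definition}[First-order KI algebra]
For $\Delta\in T_\rho\cS$ let $\Delta^\perp:=\Delta-\cV_\rho(\Delta)$. The algebra $\tM_\rho$ is the smallest admissible algebra that carries $\rho$ and all the operators $\Delta^\perp$.
\end{definition}

\begin{remark}\label{rem:criterion}
If a channel $\Phi$ on $A$ fixes $\rho$, and $\Delta-\Phi(\Delta)$ is redundant, then $\Phi$ fixes $\Delta^\perp$. Indeed, the Kraus operators of $\Phi$ lie in $\cM_\rho'$ by Theorem~\ref{thm:KI}, so $\Phi$ commutes with $\cV_\rho$ by Eq.~\eqref{eq:V}. Hence $(\mathrm{id}-\Phi)\Delta^\perp=(\mathrm{id}-\cV_\rho)(\mathrm{id}-\Phi)\Delta=0$.
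\end{remark}

Let
\[
\kappa_0:=\sup_{\rho\in\cS}\kappa(\cM_\rho;\alpha),\qquad\kappa_1:=\sup_{\rho\in\cS}\kappa(\tM_\rho;\alpha).
\]
The first number is the worst-case cost when Alice and Bob are told the source. We have $\kappa_0\le\kappa_1$ by Lemma~\ref{lem:monotone} in the appendix.

\begin{theorem}\label{thm:main}
Let $\cS$ be a regular family. Every channel $\cN$ satisfies $\Cost(\cS,\cN)\ge\kappa_1$. If $C_Q(\cN)>0$, then
\[
\Cost(\cS,\cN)=\kappa_1 .
\]
Moreover, there is $\gamma>0$, depending only on $\cS$, such that for $C_Q(\cN)>0$ and all $\epsilon\in(0,1)$,
\begin{equation}\label{eq:eps}
\Cost_\epsilon(\cS,\cN)\le\kappa_1-\gamma\epsilon^2(\kappa_1-\kappa_0).
\end{equation}
For such channels the strong converse therefore fails whenever $\kappa_1>\kappa_0$.
\end{theorem}

The next proposition, proved in Appendix~\ref{app:prop}, shows that any loss comes from the motion of the KI algebra.

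\begin{proposition}\label{prop:compute}
Let $\cS$ be regular.
\begin{enumerate}
\item If $\cM_\rho$ takes only finitely many values on $\cS$, then $\kappa_1=\kappa_0$.
\item If $T_\rho\cS$ is spanned by operators $i[H,\rho]$, with $H$ in a set of Hermitian operators on $A$, then $\tM_\rho$ is the smallest admissible algebra that contains $\cM_\rho$ and all $[H,x]$ with $x\in\cM_\rho$.
\end{enumerate}
\end{proposition}

Part 1 covers pure sources, where $\cM_\rho=\cB(A)$, and sources that are classical in a fixed basis. This explains why the familiar universal coding theorems show no loss. Part 2 gives the following two examples. An \emph{arc} means a family $\{e^{i\theta H}\rho e^{-i\theta H}:|\theta|\le\theta_0\}$. It is regular for all small $\theta_0>0$ if $[H,\alpha]\neq0$.

\begin{corollary}[Bits in an unknown basis cost qubits]\label{cor:basis}
Let $\rho=\sum_xp_x\proj x^A\ox\omega_x^R$ with $|A|\geq2$, pairwise distinct $p_x>0$, and pairwise distinct states $\omega_x$. Let $\cS=\{U\rho U^\dagger:U\text{ unitary on }A\}$. Over any channel, each member of $\cS$ costs $H(p)/C_C$, but
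\[
\Cost(\cS,\cN)=H(p)/C_Q ,
\]
which is infinite if $C_Q=0$. The same holds for every sufficiently short arc whose generator $H$ has no zero off-diagonal entry.
\end{corollary}

\begin{proof}
The states $\rho$ and $\alpha$ have the same stabilizer, the diagonal unitaries, so $\cS$ is regular. Since the $\omega_x$ are distinct, $\cM_\rho$ is the diagonal algebra. Together with the commutators $[H,\proj x]$ it generates $\cB(A)$. Thus $S_Q(\tM_\rho)=H(p)$ and $S_C(\tM_\rho)=0$, and by symmetry this holds at every point of the family. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[The KI compression rate is not universal]\label{cor:compression}
Let $A=NQ$ and $\rho=\mu^N\ox\phi^{QR}$, where $\mu>0$ and $\phi$ is a maximally entangled state of two qubits. Let $H=h^N\ox Z^Q+h'^N\ox1$, where $Z$ is a Pauli matrix, $[h,\mu]=0$ and $[h',\mu]\ne0$. Each member of a short arc generated by $H$ can be compressed to one qubit per copy. The arc as a whole needs exactly $1+H(p)$ qubits per copy, where $p$ is the distribution of $h$ in the state $\mu$.
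\end{corollary}

\begin{proof}
Here $\cM_\rho=1\ox\cB(Q)$, and $\tM_\rho$ is generated by $\cM_\rho$ and $h\ox1$. For the noiseless qubit channel, $\kappa(r_Q,r_C)=r_Q+r_C$.
\end{proof}

If $h$ is non-degenerate, the excess is $S(\mu)$, which can be arbitrarily large. If $h$ is degenerate but not scalar, the universal rate lies strictly between the KI rate and $S(\alpha)$.

\section{Converse Proof}\label{sec:converse}

Assume that $\Cost(\cS,\cN)$ is finite. Along a sequence $m\to\infty$, choose codes with vanishing error and $\limsup n/m\le\Cost(\cS,\cN)$. The maps $\Lambda_m=\mathcal D\circ\cN^{\ox n}\circ\mathcal E$ satisfy
\begin{equation}\label{eq:good}
\sup_{\rho'\in\cS}\|\Lambda_m(\rho'^{\ox m})-\rho'^{\ox m}\|_1\to0 .
\end{equation}
Fix $\rho\in\cS$, and define the average action of the code on one copy,
\[
\bar\Lambda_m(\xi):=\frac1m\sum_{i=1}^m\Tr_{\neq i}\Lambda_m\big(\alpha^{\ox(i-1)}\ox\xi\ox\alpha^{\ox(m-i)}\big).
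\]
Passing to a subsequence, $\bar\Lambda_m$ converges to a channel $\Phi$. By Eq.~\eqref{eq:good}, $\Phi(\rho)=\rho$. The main step is to show that $\Phi$ fixes more.

\begin{lemma}\label{lem:rigid}
The channel $\Phi$ fixes $\Delta^\perp$ for every $\Delta\in T_\rho\cS$.
\end{lemma}

The proof uses the equality case of monotonicity for a whole family of quantum Fisher informations, an idea from the theory of sufficiency \cite{Petz88,Petz96,JP}. It ends with the following algebraic fact.

\begin{lemma}\label{lem:algebra}
(a) If $a\in\cB(A)$ and $\rho a=t\,a\rho$ with $t>0$, then $a\in\cM_\rho'$.

(b) Suppose that for every $\lambda\in(0,1)$ there is $a_\lambda\in\cB(A)$ with $\Gamma=\lambda a_\lambda\rho+(1-\lambda)\rho a_\lambda$. Then $\Gamma$ is redundant.
\end{lemma}

\begin{proof}
(a) Tracing out $R$ gives $\alpha a=t\,a\alpha$, so $a$ commutes with $\rho\alpha^{-1}$. The same holds for $a^\dagger$, with $1/t$ in place of $t$. Hence $\{a,a^\dagger\}'$ is admissible and carries $\rho$, so it contains $\cM_\rho$.

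(b) Write $g:=(\Tr_R\Gamma)\alpha^{-1}=\sum_tg_t$, a finite sum over distinct $t>0$ with $\alpha g_t=t\,g_t\alpha$. Tracing out $R$ in the hypothesis gives $a_\lambda=\sum_tg_t/(\lambda+(1-\lambda)t)$. Substituting back, with $z=\lambda/(1-\lambda)$,
\[
\Gamma=g\rho+\sum_t\frac{\rho g_t-t\,g_t\rho}{z+t}\qquad\text{for all }z>0 .
\]
The left side does not depend on $z$, so every numerator vanishes. By (a), $g\in\cM_\rho'$, and $\Gamma=g\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
By linearity we may assume that $\Delta$ is the initial velocity of a smooth curve $(\rho_\theta)_{\theta\geq0}$ in $\cS$ with $\rho_0=\rho$.

\emph{Step 1: the code fixes the tangent vector of the block.} Let
\[
\Delta^{[m]}:=m^{-1/2}\textstyle\sum_i\rho^{\ox(i-1)}\ox\Delta\ox\rho^{\ox(m-i)} .
\]
Choose a Hermitian $L_0$ with $\frac12(L_0\rho+\rho L_0)=\Delta$ and a purification $\Omega$ of $\rho$. For $0<u\le1$ put $\theta=u/\sqrt m$ and $\psi=(1+\theta L_0/2)\Omega$. By Lemma~\ref{lem:local}, $\rho_\theta$ is within Bures distance $O(1/m)$ of the state purified by $\psi/\|\psi\|$. Their $m$-th tensor powers are therefore within $O(m^{-1/2})$.

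Since $L_0\Omega\perp\Omega$, the terms in the expansion of $\psi^{\ox m}$ are orthogonal. Those with at least two factors $L_0$ have total squared norm at most $e^x-1-x$, where $x=\frac14u^2\Tr\rho L_0^2$. Thus $\psi^{\ox m}=(1+\frac u2L_0^{(m)})\Omega^{\ox m}+O(u^2)$, its norm is $1+O(u^2)$, and
\[
\big\|\rho_{u/\sqrt m}^{\ox m}-\rho^{\ox m}-u\Delta^{[m]}\big\|_1=O(u^2)+O(m^{-1/2}).
\]
Apply $\Lambda_m-\mathrm{id}$, use Eq.~\eqref{eq:good}, and divide by $u$. Letting $m\to\infty$ and then $u\to0$ gives
\begin{equation}\label{eq:tangent}
\|\Lambda_m(\Delta^{[m]})-\Delta^{[m]}\|_1\to0 .
\end{equation}

\emph{Step 2: the code fixes the logarithmic derivatives.} Fix $\lambda\in(0,1)$ and define
\[
\cJ(X):=\lambda X\rho+(1-\lambda)\rho X,\qquad\langle X,Y\rangle:=\Tr\cJ(X)^\dagger Y,\qquad\|X\|_\lambda^2:=\langle X,X\rangle .
\]
This form is positive semidefinite. We use the same notation for $m$ copies, with $\rho^{\ox m}$ in place of $\rho$. For centered $X,Y$ we have $\langle X^{(m)},Y^{(m)}\rangle=\langle X,Y\rangle$.

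Choose $L$ with $\cJ(L)=\Delta$. It is centered, and $\langle L^{(m)},Y\rangle=\Tr\Delta^{[m]}Y$ for all $Y$. Write $L=H'+iH''$ with centered Hermitian $H',H''$. For $s>0$ define the bounded approximations
\[
\Theta(H):=\frac{e^{isH^{(m)}}-1}{is},\qquad\Theta:=\Theta(H')+i\Theta(H'').
\]
Below, $O(s)$ is uniform in $m$, and $o(1)$ refers to $m\to\infty$ at fixed $s$. We have $\|\Theta\|\le4/s$. Also $\|\Theta-L^{(m)}\|_\lambda=O(s)$, because the fourth moments of $H'^{(m)}$ and $H''^{(m)}$ are bounded. Now
\begin{align*}
\|\Lambda_m^*\Theta\|_\lambda^2&\le\Tr\Lambda_m(\rho^{\ox m})\big(\lambda\Theta^\dagger\Theta+(1-\lambda)\Theta\Theta^\dagger\big)=\|\Theta\|_\lambda^2+o(1),\\
\langle L^{(m)},\Lambda_m^*\Theta\rangle&=\Tr\Lambda_m(\Delta^{[m]})\Theta=\langle L^{(m)},\Theta\rangle+o(1).
\end{align*}
The first line uses the Kadison-Schwarz inequality and Eq.~\eqref{eq:good}, and the second uses Eq.~\eqref{eq:tangent}. Expanding the square gives $\|\Lambda_m^*\Theta-L^{(m)}\|_\lambda^2\le\|\Theta-L^{(m)}\|_\lambda^2+o(1)$, so
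\begin{equation}\label{eq:score}
\|\Lambda_m^*\Theta-L^{(m)}\|_\lambda=O(s)+o(1).
\end{equation}

\emph{Step 3: the code cannot touch the reference.} Let $X\in\cB(AR)$ be orthogonal to $\cB(A)$, that is, $\Tr_R\cJ(X)=0$. Then $X$ is centered, and $\langle X_i,Y\rangle=0$ whenever $Y$ acts trivially on $R_i$. For $H\in\{H',H''\}$ let $U_i=\exp(ism^{-1/2}\sum_{j\ne i}H_j)$. In operator norm,
\[
\Theta(H)=\frac{U_i-1}{is}+\frac{H_i}{\sqrt m}+\frac{H_i(U_i-1)}{\sqrt m}+O(s/m).
\]
Apply $\Lambda_m^*$ and pair with $X_i$. The first term contributes zero, because $\Lambda_m^*(U_i-1)$ acts trivially on $R_i$. In the third term, $H_i(U_i-1)$ is normal, so Kadison-Schwarz gives, uniformly in $i$,
\[
\|\Lambda_m^*(H_i(U_i-1))\|_\lambda^2\le\|H\|^2\Tr\Lambda_m(\rho^{\ox m})|U_i-1|^2=O(s^2)+o(1).
\]
Summing over $i$ with weight $m^{-1/2}$, we obtain
\[
\langle X^{(m)},\Lambda_m^*\Theta\rangle=\frac1m\sum_i\langle X_i,\Lambda_m^*L_i\rangle+O(s)+o(1)=\langle X,\bar\Lambda_m^*L\rangle+O(s)+o(1).
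\]
By Eq.~\eqref{eq:score}, the left side is $\langle X,L\rangle+O(s)+o(1)$. Letting $m\to\infty$ and then $s\to0$ yields
\begin{equation}\label{eq:orth}
\langle X,L-\Phi^*L\rangle=0\qquad\text{for all }X\perp\cB(A).
\end{equation}

\emph{Step 4: averaging.} Work in the Hilbert space $\cB(AR)/\ker\cJ$. There $\Phi^*$ is a contraction, since $\Phi(\rho)=\rho$, and it maps $\cB(A)$ into itself. Eq.~\eqref{eq:orth} says that $L-\Phi^*L\in\cB(A)$. By telescoping, $L-(\Phi^*)^jL\in\cB(A)$ for all $j$. The same then holds for the idempotent channel $\Phi_\infty=\lim_k\frac1k\sum_{j=1}^k\Phi^j$, say $L-\Phi_\infty^*L=a_\lambda\in\cB(A)$.

An idempotent contraction is self-adjoint. Hence $\langle\Phi_\infty^*L,Y\rangle=\langle L,\Phi_\infty^*Y\rangle=\Tr\Phi_\infty(\Delta)Y$ for all $Y$, which means $\cJ(\Phi_\infty^*L)=\Phi_\infty(\Delta)$. Therefore
\[
\Delta-\Phi_\infty(\Delta)=\lambda a_\lambda\rho+(1-\lambda)\rho a_\lambda .
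\]
The left side does not depend on $\lambda$, so it is redundant by Lemma~\ref{lem:algebra}. By Remark~\ref{rem:criterion}, $\Phi_\infty$ fixes $\Delta^\perp$. Since $\Phi\circ\Phi_\infty=\Phi_\infty$, so does $\Phi$.
\end{proof}

We can now bound the rate. By Lemma~\ref{lem:rigid} and Theorem~\ref{thm:KI}, the fixed points of $\Phi^*$ contain $\tM_\rho$. In the blocks of $\tM_\rho$, consider the extension of $\alpha$
\[
\tau^{AR'C}:=\sum_cp_c\,\mu_c\ox\proj{\nu_c}^{Q_cR'}\ox\proj c^C,
\]
where $|\nu_c\rangle$ purifies $\nu_c$. It is carried by $\tM_\rho$, so $\bar\Lambda_m(\tau)\to\Phi(\tau)=\tau$. Run the code on $\tau^{\ox m}$ and call its output $\hat A^m$. Then
\begin{align*}
I(R'^m\rangle B^nC^m)&\ge I(R'^m\rangle\hat A^mC^m)\ge\sum_iI(R'_i\rangle\hat A_iC_i)\ge m\,I(R'\rangle AC)_{\bar\Lambda_m(\tau)}=m\,S_Q(\tM_\rho)+o(m),\\
I(C^m:B^n)&\ge I(C^m:\hat A^m)\ge\sum_iI(C_i:\hat A_i)\ge m\,I(C:A)_{\bar\Lambda_m(\tau)}=m\,S_C(\tM_\rho)+o(m).
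\end{align*}
In each line the first inequality is data processing. The second is strong subadditivity, together with independence of the $C_i$. The third is concavity of the conditional entropy.

Refining the conditional channel inputs into pure states can only increase the two left-hand sides. Divided by $n$, they therefore give a point of $\mathrm{DS}(\cN)$ by Theorem~\ref{thm:DS}, where a negative coherent information is replaced by zero. Lower semicontinuity of $\kappa$ now gives $\liminf n/m\ge\kappa(\tM_\rho;\alpha)$ along the subsequence. As $\rho$ was arbitrary, $\Cost(\cS,\cN)\ge\kappa_1$.

\begin{remark}
The loss is not caused by requiring a uniformly small error. Suppose that the error $e_m(\theta)$, written in local coordinates on $\cS$, tends to zero only pointwise. By dominated convergence and translation invariance, each function $\theta\mapsto e_m(\theta+u\,\mathbf e_j/\sqrt m)$ tends to zero locally in $L^1$. Here $\mathbf e_j$ is a coordinate vector and $u\in\{0,1,\frac12,\frac13,\dots\}$. Along a subsequence, all these functions tend to zero almost everywhere. The proof above uses the code only at these points, so $\limsup n/m\geq\kappa(\tM_\rho;\alpha)$ for almost every $\rho$. In particular, the costs in Corollaries~\ref{cor:basis} and~\ref{cor:compression} are unchanged.
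\end{remark}

\section{Achievability Proof}\label{sec:direct}

Alice will estimate the source and send the algebra $\tM_\rho$ of her estimate $\rho$. This protects the directions $\Delta^\perp$, but it need not protect the redundant ones. Those are encoded in finitely many collective observables, which she moves into a small extra system $E$.

Let $\cG_\cL$ be the channel $\cP_\cL$ with maximally mixed states in place of the $\mu_c$. It does not depend on $\alpha$, and its Kraus operators lie in $\cL'$. For a channel $\Lambda$ that fixes a state $\sigma$ and has Stinespring isometry $J$, define the \emph{disturbance} of an operator $X$ by
\begin{equation}\label{eq:D}
D(X):=\|(XJ-JX)\sigma^{1/2}\|_2,\qquad D(X)^2=2\operatorname{Re}\Tr\sigma X^\dagger(X-\Lambda^*X).
\end{equation}
It is a seminorm, and $D(1)=0$. The following lemma is proved in Appendix~\ref{app:block}.

\begin{lemma}\label{lem:block}
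Given $A$ and $\lambda_0,\eta>0$, there is $b_0$ with the following property. Let $\alpha\ge\lambda_0$ be a state and let $\cM\subseteq\cL$ be admissible. Then there are $b\le b_0$, an isometry $V:A^b\to A^bE$ with $\log|E|\le\eta b$, and a channel $\cR:A^bE\to A^b$ such that
\[
\sigma:=\alpha^{\ox b},\qquad\cT:=\cG_\cL^{\ox b}(V\cdot V^\dagger),\qquad\Lambda:=\cR\circ\cT
\]
satisfy:
\begin{enumerate}
\item $\Lambda(\sigma)=\sigma$, and the Kraus operators of $\Lambda$ commute with $\cM^{\ox b}$;
\item $\|\Tr_EV\sigma V^\dagger-\sigma\|_1\le\eta$;
\item $D(x_i)\le\eta\|x\|$ for all $x\in\cL$ and $i\le b$;
\item $D(g^{(b)})\le\eta\|g\|$ for all $g\in\cM'$.
\end{enumerate}
\end{lemma}

For each $\rho\in\cS$ we apply this with $\cM=\cM_\rho$ and $\cL=\tM_\rho$. The resulting map nearly preserves all neighboring sources to first order.

\begin{lemma}\label{lem:error}
For $\rho,\rho'\in\cS$ and $v=\|\alpha'-\alpha\|_1$, the map $\Lambda$ built for $\rho$ satisfies
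\[
\beta\big(\Lambda(\rho'^{\ox b}),\rho'^{\ox b}\big)\le K\eta\sqrt b\,v+K_\eta v^2,
\]
where $K_\eta$ depends only on $\cS$ and $\eta$.
\end{lemma}

\begin{proof}
Since $\rho\alpha^{-1}\in\cM\ox\cB(R)$, property 1 gives $\Lambda(\rho^{\ox b})=\rho^{\ox b}$. We extend $D$ to operators on $A^bR^b$ by using $\rho^{\ox b}$ in Eq.~\eqref{eq:D}. Write $X\circ\rho=\frac12(X\rho+\rho X)$, and take $\Delta$ from Eq.~\eqref{eq:taylor}.

Because $p_c\mu_c\ge\lambda_0$, every redundant operator $\xi$ equals $g\circ\rho$ for some $g\in\cM'$ with $\|g\|\le K\|\xi\|$. Choose such a Hermitian $g$ for $\cV_\rho(\Delta)$. Next choose a Hermitian $L^\perp$ with $L^\perp\circ\rho=\Delta^\perp$ and $\|L^\perp\|\le Kv$. The algebra $\cL$ carries $\rho$ and $\Delta^\perp$. By Eq.~\eqref{eq:module} we may therefore replace $L^\perp$ by $\cP_\cL^*(L^\perp)$, so that $L^\perp\in\cL\ox\cB(R)$. For $g'\in\cM'$, Eq.~\eqref{eq:V} gives $\Tr L^\perp(g'\circ\rho)=\Tr g'\Delta^\perp=\Tr g'\cV_\rho(\Delta^\perp)=0$. That is,
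\begin{equation}\label{eq:perp}
\Tr L^\perp\xi=0\qquad\text{for every redundant }\xi .
\end{equation}

Put $L=L^\perp+g$ and $W=1+\frac12\sum_{i\le b}L_i$. Lemma~\ref{lem:local} and an expansion of the $b$-fold tensor power show that $\rho'^{\ox b}$ is within Bures distance $K_\eta v^2$ of $\zeta=W\rho^{\ox b}W$. If $\Omega$ purifies $\rho^{\ox b}$, then so does $J\Omega$. Hence $WJ\Omega$ purifies $\zeta$, while $JW\Omega$ purifies $\Lambda(\zeta)$. It follows that
\[
\beta(\Lambda(\zeta),\zeta)\le D(W)\le\tfrac12D\big(\textstyle\sum_ig_i\big)+\tfrac12D\big(\sum_iL_i^\perp\big).
\]
The first term is at most $K\eta\sqrt b\,v$ by property 4.

To bound the second term, expand its square using Eq.~\eqref{eq:D}. For $j\ne i$, the operator $\rho^{\ox b}L_j^\perp$ has $\rho$ as its $i$-th tensor factor. By property 1, the marginal of $\Lambda(\rho^{\ox b}L_j^\perp)$ on $A_iR_i$ is a linear combination of operators $g'\rho g''$ with $g',g''\in\cM'$. So it is redundant, as is $\rho$ itself. By Eq.~\eqref{eq:perp}, all cross terms vanish, and $D(\sum_iL_i^\perp)^2=\sum_iD(L_i^\perp)^2$. Finally, expand $L^\perp$ in matrix units of $R$, which commute with $J$. Property 3 gives $D(L_i^\perp)\le K\eta v$. The triangle inequality and contractivity of $\beta$ complete the proof.
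\end{proof}

We now assume $C_Q>0$ and construct the code. Fix $w\ge1$, $\eta>0$ and $\delta\in(0,1]$, and let $\rho'$ be the true source. All estimates below are uniform in $\rho'$.

\emph{Estimation.} This step is a form of gentle tomography \cite{HM,BHL}. Fix a basis of $\cB(A)$ consisting of Hermitian operators of norm one. For each basis element $x$ in turn, Alice measures $\frac1m\sum_ix_i$ with the pointer of Lemma~\ref{lem:pointer}, of width $w/\sqrt m$. The variance is at most $1/m$, so part (c) of that lemma applies with error $\pi/(2w)$.

Up to a total Bures error $K/w$, we may thus assume that the source is undisturbed and independent of the readings, and that each reading is within $w/\sqrt m$ of $\Tr\alpha'x$. By a fixed rule, Alice selects $\rho\in\cS$ whose expectations are all within $w/\sqrt m$ of the readings, or a default state if there is none. Then $v\le Kw/\sqrt m$. The readings take $O(\log m)$ bits. She sends them to Bob with $o(m)$ channel uses and vanishing error.

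\emph{Encoding and decoding.} Alice applies the map $\cT$ built for $\rho$ to $\lfloor(1-\delta)m/b\rfloor$ blocks. She applies $\cG_{\cM_\rho}$ to each remaining copy, of which there are at most $\delta m+b_0$. After transmission, Bob applies $\cR$ to the blocks and $\cP_{\cM_\rho}$ to the remaining copies. Each remaining copy has error $\beta(\cP_{\cM_\rho}(\rho'),\rho')\le2\beta(\rho,\rho')\le Kv$. By Lemma~\ref{lem:error} and subadditivity of $\beta^2$, ideal transmission gives a total error
\[
\beta^2\le\frac mb\big(K\eta\sqrt b\,v+K_\eta v^2\big)^2+K(\delta m+b_0)v^2\le Kw^2(\eta^2+\delta)+o(1).
\]

\emph{Transmission.} After encoding, each copy consists of a classical label $c$, a system $Q_c$, and a maximally mixed system $N_c$ that Bob can prepare himself. On each copy consider the commuting observables $-\bigoplus_c\log\nu_c$ and $-\bigoplus_c\log p_c$ of the algebra used there. They belong to that algebra and lie between $0$ and $\log(1/\lambda_0)$. By property 2, the expectations of their averages over all $m$ copies are within $K\eta+o(1)$ of
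\[
r_Q=(1-\delta)S_Q(\tM_\rho)+\delta S_Q(\cM_\rho),\qquad r_C=(1-\delta)S_C(\tM_\rho)+\delta S_C(\cM_\rho).
\]
The blocks are independent and have bounded length. By Chebyshev's inequality, the two averages are at most $r_Q+K\eta$ and $r_C+K\eta$ with probability $1-o(1)$. Alice tests this, which causes an error $o(1)$.

At most $2^{m(r_C+K\eta)}$ label strings pass the test, each with a subspace of dimension at most $2^{m(r_Q+K\eta)}$. The systems $E$ add at most $\eta m$ qubits. Alice sends the label string and the quantum systems with a Devetak-Shor code. She rounds both rates up to multiples of $\eta$, so that only finitely many code sequences are used and their errors vanish uniformly. Since $\kappa$ is convex and Lipschitz, the number of channel uses per copy is at most
\[
(1-\delta)\kappa_1+\delta\kappa_0+O(\eta)+o(1).
\]

The overall Bures error is at most $K/w+Kw(\eta+\sqrt\delta)+o(1)$. Take $w=\delta^{-1/4}$ and $\eta\le\sqrt\delta$. Then $1-F\le K\sqrt\delta$ for large $m$, which is at most $\epsilon$ if $\delta=\gamma\epsilon^2$ with $\gamma$ small enough. Letting $\eta\to0$ proves Eq.~\eqref{eq:eps}. In particular $\Cost(\cS,\cN)\le\kappa_1$, which completes the proof of Theorem~\ref{thm:main}.

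\section{Discussion}\label{sec:discussion}

For a regular family and a channel of positive quantum capacity, the cost of transmission is determined by the sources and their first derivatives. Alice can locate the source to within about $m^{-1/2}$. First-order terms of this size are visible in a block of $m$ copies, while second-order terms are not. The effect needs infinitely many sources, since a finite subfamily has zero tangent spaces and no loss. In Corollary~\ref{cor:basis} it also needs a channel that distinguishes bits from qubits, as in \cite{Khanian}. Over a noiseless qubit channel, both costs in that corollary equal $H(p)$.

The assumption $C_Q>0$ cannot simply be dropped from the equality in Theorem~\ref{thm:main}. If $R$ is trivial, every direction is redundant and $\kappa_1=0$. Yet a non-commuting family cannot be sent through a classical channel at any rate \cite{YBCH}. For $C_Q=0$, our converse shows that the cost is infinite as soon as one $\tM_\rho$ is non-commutative. We have not determined the cost for such channels when every $\tM_\rho$ is commutative.

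We have also not treated families in which the rank changes or the marginal fails to parametrize the source. Finally, Eq.~\eqref{eq:eps} shows that rate and error can be traded against each other, but the exact function $\Cost_\epsilon$ remains open.

\appendix

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

The construction follows the picture of quantum local asymptotic normality, in which collective observables behave like classical variables and bosonic modes \cite{KG}. Moving such a mode into an ancilla by a bilinear coupling was used in \cite{GJK}. We need only the second-moment estimates proved here. We first fix $\alpha$, $\cM$ and $\cL$, and let $b\to\infty$.

\emph{Step 1: the modes.} Call $a$ an \emph{eigenoperator} with eigenvalue $t$ if $\alpha a=t\,a\alpha$. Eigenoperators with different eigenvalues are orthogonal for the inner product $\Tr\alpha x^\dagger y$. Let
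\[
\cW:=\{g\in\cM':\cP_\cL^*(g)=0\}.
\]
This space is orthogonal to $\cL$, closed under adjoints, and spanned by eigenoperators. The map $\cP_\cL^*$ commutes with left and right multiplication by $\cM$, so it preserves $\cM'$. Hence $\cM'\subseteq\cL+\cW$.

Choose orthonormal eigenoperators $a_1,\dots,a_k$ with eigenvalues $t_j\le1$ that span $\cW$ together with their adjoints. Take $a_j$ Hermitian if $t_j=1$. For every $x$,
\[
\Tr\alpha[x,a_j]=(1-t_j)\Tr\alpha xa_j .
\]
This vanishes if $x\in\cL$, and also if $x\in\{a_l,a_l^\dagger\}$ with $l\ne j$. Taking adjoints, $\Tr\alpha[x,a_j^\dagger]$ vanishes for these $x$ too. For a fixed centered $x$ of this kind, call $x_i$ and $x^{(b)}$ \emph{spectators} for $j$. We have $[x_i,a^{(b)}]=b^{-1/2}[x,a]_i$ and $[x^{(b)},a^{(b)}]=b^{-1/2}[x,a]^{(b)}$. So every spectator $X$ satisfies
\begin{equation}\label{eq:spectator}
\|[X,a_j^{(b)}]\sigma^{1/2}\|_2+\|[X,a_j^{(b)\dagger}]\sigma^{1/2}\|_2=O(b^{-1/2}).
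\end{equation}

\emph{Step 2: reading one mode.} Say that an isometry $V$ \emph{takes $X$ to $Y$} if, as $b\to\infty$,
\[
\|(YV-VX)\sigma^{1/2}\|_2\to0\quad\text{and}\quad\|(Y^\dagger V-VX^\dagger)\sigma^{1/2}\|_2\to0 .
\]
We construct $V_j:A^b\to A^bE_j$ with $\log|E_j|=o(b)$ that commutes with $\cM^{\ox b}$ and leaves the marginal $\sigma$ unchanged. It will take every spectator to itself, and take $\mathsf a:=a_j^{(b)}$ to an operator on $E_j$.

If $t_j=1$, then $\mathsf a$ is Hermitian and commutes with $\sigma$. Let $V_j$ be the pointer of Lemma~\ref{lem:pointer} for $\mathsf a$, of width $b^{-1/4}$. It has $O(b^{3/4})$ readings and preserves $\sigma$. By part (a) of that lemma, it takes $\mathsf a$ to the reading. For a spectator $X$, apply part (b) to $X\sigma^{1/2}$. With Eq.~\eqref{eq:spectator} this gives $\|(XV_j-V_jX)\sigma^{1/2}\|_2=O(b^{-1/4})$.

If $t_j<1$, let $E_j$ consist of $b'=\lceil\sqrt b\,\rceil$ fresh copies of $\alpha$ and their purifying systems. Let $\mathsf f=a_j^{(b')}$ act on these copies, and set
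\[
G:=\frac{\mathsf f^\dagger\mathsf a-\mathsf a^\dagger\mathsf f}{t_j-1},\qquad U_\theta:=e^{\theta G}.
\]
The isometry $V_j$ prepares $E_j$ and applies the unitary $U_{\pi/2}$. The operator $G$ commutes with $\cM^{\ox b}$ and with $\tilde\sigma=\sigma\ox\alpha^{\ox b'}$. So $\sigma$ is preserved, and the norm $\|Y\|_{\tilde\sigma}=\|Y\tilde\sigma^{1/2}\|_2+\|Y^\dagger\tilde\sigma^{1/2}\|_2$ is invariant under conjugation by $U_\theta$.

The commutators $[\mathsf a,\mathsf a^\dagger]$ and $[\mathsf f,\mathsf f^\dagger]$ are sample averages with mean $\Tr\alpha[a_j,a_j^\dagger]=t_j-1$. Since $\tilde\sigma$ is a product state, in this norm
\[
[\mathsf a,G]=-\frac{[\mathsf a,\mathsf a^\dagger]\,\mathsf f}{t_j-1}=-\mathsf f+o(1),\qquad[\mathsf f,G]=\frac{[\mathsf f,\mathsf f^\dagger]\,\mathsf a}{t_j-1}=\mathsf a+o(1).
\]
Thus the $\theta$-derivative of $U_\theta^\dagger(\mathsf a\cos\theta+\mathsf f\sin\theta)U_\theta$ is uniformly $o(1)$. Integrating up to $\pi/2$ shows that $V_j$ takes $\mathsf a$ to $\mathsf f$. For a spectator $X$, Eq.~\eqref{eq:spectator} gives $\|[X,G]\|_{\tilde\sigma}\to0$. Integrating the derivative of $U_\theta^\dagger XU_\theta$ shows that $V_j$ takes $X$ to itself.

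Now let $V=V_k\cdots V_1$ and $E=E_1\cdots E_k$. Each factor preserves the marginal $\sigma$. So property 2 holds with error zero, and the errors of successive factors add. Consider the \emph{test operators}
\[
x_i,\qquad x^{(b)},\qquad a_j^{(b)},\qquad a_j^{(b)\dagger},
\]
where $x\in\cL$ is a centered eigenoperator. The first two are spectators for every factor. The last two are spectators for $V_1,\dots,V_{j-1}$, and $V_j$ takes them to operators on $E_j$, which the later factors do not touch. Hence $V$ takes every test operator $X$ to some $Y\in\cL^{\ox b}\ox\cB(E)$.

\emph{Step 3: recovery.} Let $\sigma'=\cT(\sigma)$. Its support contains all outputs of $\cT$, because $\sigma>0$. On this support let $\cR$ be the Petz map \cite{Petz88},
\[
\cR(\xi)=\sigma^{1/2}\,\cT^*(\sigma'^{-1/2}\xi\sigma'^{-1/2})\,\sigma^{1/2},
\]
and extend it to a channel in any way. Then $\Lambda(\sigma)=\sigma$. Write $\sigma=\sigma_0\sigma_1$ with positive definite $\sigma_0\in\cM^{\ox b}$ and $\sigma_1\in(\cM')^{\ox b}$. The Kraus operators $T_l$ of $\cT$ commute with $\cM^{\ox b}$. Hence $\cT(\sigma_1)$ does too, and $\sigma'=\sigma_0\cT(\sigma_1)$. The Kraus operators of $\Lambda$ are
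\[
\sigma^{1/2}T_l^\dagger\sigma'^{-1/2}T_{l'}=\sigma_1^{1/2}T_l^\dagger\,\cT(\sigma_1)^{-1/2}\,T_{l'} .
\]
These commute with $\cM^{\ox b}$, which proves property 1.

Define $(X,Y)_\sigma=\Tr\sigma^{1/2}X^\dagger\sigma^{1/2}Y$, and likewise for $\sigma'$. The Petz map satisfies $(X,\cT^*Y)_\sigma=(\cR^*X,Y)_{\sigma'}$. Therefore, for all $X$ and $Y$,
\begin{equation}\label{eq:petz}
(X,\Lambda^*X)_\sigma=(\cR^*X,\cR^*X)_{\sigma'}\ge2\operatorname{Re}(X,\cT^*Y)_\sigma-(Y,Y)_{\sigma'} .
\end{equation}
Let $X$ be a test operator, with $\sigma X=tX\sigma$, and let $Y$ be its image from Step 2. The number $q=\Tr\sigma X^\dagger X$ does not depend on $b$. For every $Z$ we have $(X,Z)_\sigma=\sqrt t\,\Tr\sigma X^\dagger Z$. The adjoint of $\cG_\cL^{\ox b}$ fixes $Y$, $Y^\dagger Y$ and $YY^\dagger$. Hence
\begin{align*}
(X,\cT^*Y)_\sigma&=\sqrt t\,\Tr\sigma X^\dagger V^\dagger YV=\sqrt t\,q+o(1),\\
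(Y,Y)_{\sigma'}&\le\|YV\sigma^{1/2}\|_2\,\|Y^\dagger V\sigma^{1/2}\|_2=\|X\sigma^{1/2}\|_2\,\|X^\dagger\sigma^{1/2}\|_2+o(1)=\sqrt t\,q+o(1),
\end{align*}
where the inequality is Cauchy-Schwarz. Eq.~\eqref{eq:petz} now gives $\Tr\sigma X^\dagger\Lambda^*X\ge q-o(1)$, that is, $D(X)\to0$. By permutation symmetry this is uniform in $i$.

The identity, the centered eigenoperators in $\cL$, and the $a_j,a_j^\dagger$ span a finite-dimensional space that contains $\cL$ and $\cM'$. Since $D$ is a seminorm, properties 3 and 4 hold with $\eta/2$ for large $b$. Also $\log|E|\le\eta b$ for large $b$.

\emph{Step 4: uniformity.} Up to unitary conjugation there are finitely many pairs $\cM\subseteq\cL$ in $\cB(A)$, since a pair is determined by its block dimensions and multiplicities. Fix one pair. The states $\alpha\ge\lambda_0$ for which both algebras are admissible form a compact set.

Keep the $b$, $V$ and $\cT$ constructed for one such state, and let $\alpha$ vary in this set, using its own Petz map. The proof of property 1 still applies. The support of $\cT(\alpha^{\ox b})$ does not depend on $\alpha>0$, so $\Lambda$ and the quadratic form $D^2$ depend continuously on $\alpha$. Thus properties 2--4 hold with $\eta$ in a neighborhood. A finite subcover gives $b_0$. \qed

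\section{Proof of Proposition~\ref{prop:compute}}\label{app:prop}

\emph{Part 1.} Fix $\rho$. The initial velocities of smooth curves $(\rho_\theta)_{\theta\ge0}$ starting at $\rho$ contain an open half-space of $T_\rho\cS$, unless that space is zero. On each curve, $\cM_{\rho_\theta}$ is constant along some sequence $\theta\downarrow0$. Finitely many proper subspaces cannot cover a half-space. So one algebra $\cL$ occurs in this way for curves whose velocities span $T_\rho\cS$.

Along each such sequence, $\rho_\theta=\bigoplus_c\mu_c(\theta)\ox\xi_c(\theta)$ in the blocks of $\cL$. Here $\mu_c(\theta)$ is the normalized $N_c$-marginal of the $c$-th block of $\rho_\theta$, and $\xi_c(\theta)$ is its $Q_cR$-marginal. Both are smooth in $\theta$. In the limit, $\cL$ is admissible for $\alpha$ and carries $\rho$, and the velocity is $\Delta=\bigoplus_c(\dot\mu_c\ox\xi_c+\mu_c\ox\dot\xi_c)$. Since $\Tr\dot\mu_c=0$,
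\[
\Delta-\cP_\cL(\Delta)=\bigoplus_c\dot\mu_c\ox\xi_c\in\cL'\rho\subseteq\cM_\rho'\rho .
\]
By Remark~\ref{rem:criterion}, $\tM_\rho\subseteq\cL$. Lemma~\ref{lem:monotone} and lower semicontinuity along the sequence give $\kappa(\tM_\rho;\alpha)\le\kappa(\cL;\alpha)\le\kappa_0$.

\emph{Part 2.} In the blocks of $\cM_\rho$ put
\[
H_1=\bigoplus_c\Tr_{Q_c}(\nu_c\,\Pi_cH\Pi_c)\ox1\in\cM_\rho',\qquad H_0=H-H_1 .
\]
Then $\cV_\rho(i[H,\rho])=i[H_1,\rho]$, so $\Delta=i[H,\rho]$ has $\Delta^\perp=i[H_0,\rho]$. Also $\Tr\alpha gH_0=0$ for all $g\in\cM_\rho'$.

Let $\cL\supseteq\cM_\rho$ be admissible, and let $G=H_0-\cP_\cL^*(H_0)$. By Eq.~\eqref{eq:module}, $\cL$ carries $\Delta^\perp$ if and only if $[G,\rho]=0$. For $x\in\cM_\rho$ we have $[H,x]-\cP_\cL^*([H,x])=[G,x]$. So $\cL$ contains all these commutators if and only if $G\in\cM_\rho'$.

Both conditions are equivalent to $G=0$. Indeed, the first implies the second by Lemma~\ref{lem:algebra}(a). The second, together with $\cP_\cL^*(G)=0$, gives $\Tr\alpha G^2=\Tr\alpha GH_0-\Tr\alpha G\cP_\cL^*(H_0)=0$. \qed

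\section{Miscellaneous definitions and facts}\label{app:facts}

The Bures distance $\beta(\xi,\zeta)$ of two positive operators is the least norm distance between purifications of them. It is a metric, it contracts under channels, and $\beta(\xi,\zeta)\le\|\sqrt\xi-\sqrt\zeta\|_2$. For states, $\beta^2=2-2F$. Hence $\beta^2$ is jointly convex, and subadditive on tensor products of states.

\begin{lemma}\label{lem:local}
Let $\rho,\rho'$ belong to a regular family. Then $\beta(\rho,\rho')\le K\|\rho-\rho'\|$. If $L$ is Hermitian, $\|L\|=O(v)$ and $\rho'=\rho+\frac12(L\rho+\rho L)+O(v^2)$, then, uniformly over the family,
\[
\beta\big(\rho',(1+L/2)\rho(1+L/2)\big)=O(v^2).
\]
\end{lemma}

\begin{proof}
For Hermitian $\xi,\zeta$ and a function $f$ that is $\ell$-Lipschitz on the union of their spectra, $\|f(\xi)-f(\zeta)\|_2\le\ell\|\xi-\zeta\|_2$. This follows by taking matrix elements between the two eigenbases. The square root is Lipschitz on $\{0\}\cup[\lambda_0/2,\infty)$, which gives the first claim. For small $v$, this set also contains the spectrum of $(1+L/2)\rho(1+L/2)$. That operator differs from $\rho'$ by $O(v^2)$, which gives the second claim.
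\end{proof}

For $y\in\mathbb Z$ and $z\in[y,y+1]$, let $|\phi(z)\rangle=\cos\frac{\pi(z-y)}2\,|y\rangle+\sin\frac{\pi(z-y)}2\,|y+1\rangle$. The \emph{pointer} of width $w$ for a Hermitian $G$ is the isometry $V$ that sends each eigenvector $\psi$ with eigenvalue $z$ to $\psi\ox\phi(z/w)$. Its \emph{reading} is $Y=\sum_ywy\proj y$. Only $O(1+\|G\|/w)$ values of $y$ occur.

\begin{lemma}\label{lem:pointer}
(a) $\|YV-VG\|\le w$.

(b) $\|XV-VX\|_2\le\frac\pi{2w}\|[X,G]\|_2$ for every operator $X$.

(c) If $G$ has mean $z$ and variance $s^2$ in a unit vector $\Psi$, which may include a reference, then $\|V\Psi-\Psi\ox\phi(z/w)\|\le\frac{\pi s}{2w}$.
\end{lemma}

\begin{proof}
In the state $\phi(z/w)$ the reading is within $w$ of $z$ with certainty, which gives (a). The curve $\phi$ has speed $\pi/2$, so $\|\phi(z)-\phi(z')\|\le\frac\pi2|z-z'|$. Expanding in an eigenbasis of $G$ gives (b) and (c).
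\end{proof}

\begin{lemma}\label{lem:monotone}
If $\cL_1\subseteq\cL_2$ are admissible for $\alpha$, then $\kappa(\cL_1;\alpha)\le\kappa(\cL_2;\alpha)$.
\end{lemma}

\begin{proof}
Label the blocks of $\cL_1$ by $c$ and those of $\cL_2$ by $c'$. The inclusion gives $Q_{c'}=\bigoplus_cM_{cc'}\ox Q_c$ with multiplicity spaces $M_{cc'}$. The operator $\alpha\,(\bigoplus_c1\ox\nu_c)^{-1}$ commutes with $\cL_1$. Hence $\nu_{c'}=\bigoplus_cp(c|c')\,\tau_{cc'}\ox\nu_c$ for some states $\tau_{cc'}$, and $S_Q(\cL_2)\ge S_Q(\cL_1)+H(C|C')$. Thus both $S_Q$ and $S_Q+S_C$ are at least as large for $\cL_2$ as for $\cL_1$. The claim follows because a qubit can carry a bit.
\end{proof}

\end{document}
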